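# When the Spectrum Determines Overfitting in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual classification of overfitting in kernel ridge regression (KRR) as benign, tempered or catastrophic is obtained by replacing the features with Gaussian vectors. We determine when it is valid for actual kernels, assuming only the generic feature condition, which requires neither independence nor sub-Gaussianity. We prove four results:

1. For every spectrum and ridge, the variance is at least a constant times the Gaussian prediction, capped at the noise level.
2. We identify exactly the spectra for which no generic kernel has unbounded variance. For these, the Gaussian prediction is correct up to constants at every sample size and ridge.
3. Interpolation is benign if and only if $k\lambda_k=o(\sum_{j>k}\lambda_j)$.
4. For $\lambda_k\asymp k^{-1-a}$, interpolation is tempered for all generic kernels if and only if $a<1$. For $a>1$, the worst-case variance is $n^{a-1}$ up to logarithms. The previous bound was $\tilde O(n^{2a})$.

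## 1 Introduction

Kernel ridge regression is a standard model for studying predictors that fit noisy labels exactly. The price of fitting the noise is the variance term of the **learning curve**. Following [5], overfitting is *benign* if this term vanishes as the sample size $n$ grows, *tempered* if it stays of constant order, and *catastrophic* if it diverges.

**Gaussian equivalence.** For Gaussian features, the variance is asymptotically an explicit function of the eigenvalues [6, 7]. The *Gaussian Equivalence Property* (GEP) asserts that a kernel has the same rate as its Gaussian model. Cheng, Lucchi, Kratsios and Belius [1] studied it under the generic feature assumption (GF) of Barzilai and Shamir [2]. They obtained the Gaussian upper bound under strong ridge and left the lower bound open. Under weak ridge, they reported experiments in which the GEP fails.

> *Q1: Can a kernel be less sensitive to noise than its Gaussian model?*

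**Spectral eigen-decay.** For independent sub-Gaussian features, the spectrum characterizes benign overfitting [3], and polynomial decay $\lambda_k\asymp k^{-1-a}$ gives tempered overfitting [9]. The eigenfunctions of a kernel, however, are strongly dependent. Under (GF), the available bound on the ridgeless variance is $\tilde O(n^{2a})$ [2], which diverges for every $a>0$.

> *Q2: For which spectra is the type of overfitting the same for all generic kernels?*

**The worst case.** The conclusion of [1] asks how tight the bound $n^{2a}$ is, and what separates tempered from catastrophic kernels within (GF).

> *Q3: When the GEP fails, how large can the variance be?*

**Contributions.**

(i) **One-sided GEP:** a variance lower bound for every spectrum, ridge and sample size (Theorem 1).

(ii) **A dichotomy over all spectra:** either the GEP for the variance holds for all generic kernels at all ridges, or some generic kernel with that spectrum has unbounded variance. An explicit tail condition separates the spectra with guaranteed bounded variance from the rest (Theorem 2).

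(iii) **Benign overfitting:** a necessary and sufficient condition for all generic kernels (Theorem 3).

(iv) **Sharp exponents:** the worst-case variance under polynomial decay, for every ridge exponent (Theorem 4).

## 2 Setting

### 2.1 Notations

Let $x\in\ell^2$ be the feature vector of a kernel, with
$$\Sigma=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_k),\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad T_k:=\sum_{j>k}\lambda_j<\infty .$$
The coordinates $z_k=x_k/\sqrt{\lambda_k}$ are the eigenfunctions. Let $X$ have i.i.d. rows $x_1^\top,\dots,x_n^\top$, and put $K=XX^\top$ and $S=X^\top X$. The labels are $y=X\theta^*+\epsilon$, where the noise is i.i.d., centered, independent of $X$, and has variance $\sigma^2>0$.

For a ridge $\lambda\ge0$, put $\gamma=n\lambda$. The regressor is $\hat\theta(y)=X^\top(K+\gamma)^{+}y$. Write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The test error, averaged over the noise, is $\mathcal R=\mathcal B+\sigma^2V$, where
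$$\mathcal B=\|\hat\theta(X\theta^*)-\theta^*\|_\Sigma^2,\qquad
V=\sum_{i=1}^n\|\hat\theta(e_i)\|_\Sigma^2=\sum_{\mu_i>0}\frac{\mu_i}{(\mu_i+\gamma)^2}\|v_i\|_\Sigma^2. \tag{1}$$
Here $\mu_1,\dots,\mu_n$ are the eigenvalues of $K$. For $\mu_i>0$, the $v_i$ are corresponding orthonormal eigenvectors of $S$.

For $u>0$ define
$$N(u)=\sum_k\frac{\lambda_k}{\lambda_k+u},\qquad N_2(u)=\sum_k\frac{\lambda_k^2}{(\lambda_k+u)^2},\qquad g(u)=uN(u).$$
The *effective ridge* $\kappa$ is the unique positive solution of $n\kappa=\gamma+g(\kappa)$. We put $\tau=n\kappa$ and $L=\Sigma(\Sigma+\kappa)^{-1}$. The Gaussian prediction for $V$ [5, 6, 7] is
$$V_G=\frac{\Upsilon}{1-\Upsilon},\qquad\text{where}\quad \Upsilon=\frac{N_2(\kappa)}{n}\in(0,1).$$

### 2.2 Assumptions and settings

**Features.** We use either of the following assumptions, with a constant $\beta\ge1$.

**Assumption (GF)** (Generic features [1, 2]). Almost surely, for all $k\ge0$,
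$$\|z_{\le k}\|^2\le\beta k,\qquad \beta^{-1}T_k\le\|x_{>k}\|^2\le\beta T_k,\qquad \|x_{>k}\|_\Sigma^2\le\beta\sum_{j>k}\lambda_j^2 .$$

**Assumption (UL)** (Uniform leverage). Almost surely, for all $u>0$,
$$\beta^{-1}N(u)\le x^\top(\Sigma+u)^{-1}x\le\beta N(u).$$

(UL) holds with $\beta=1$ for kernels and input laws that are invariant under a transitive group action. It is stable under bounded changes of the density and of the RKHS norm (Appendix A).

**Spectrum.** We call the spectrum **heavy** if, for some $a\in(0,1)$ and $c_0>0$,
$$T_l\ge c_0\Big(\frac{k+1}{l+1}\Big)^aT_k\qquad\text{for all }0\le k\le l. \tag{T$_a$}$$
Informally, the eigenvalues decay more slowly than $k^{-2}$ at every scale. Plateaus and gaps are allowed.

**Assumption (PE)** (Polynomial eigen-decay). $\lambda_k\asymp k^{-1-a}$ and $\lambda\asymp n^{-b}$, where $a,b>0$ and $b=\infty$ means $\lambda=0$. The ridge is *strong* if $b\le1+a$ and *weak* otherwise.

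A polynomial spectrum is heavy exactly when $a<1$.

## 3 Main result

### 3.1 Overview

| Decay | Ridge | Gaussian design | Known under (GF) [1, 2] | This paper |
|---|---|---|---|---|
| $a>0$ | strong | $n^{-1+b/(1+a)}$ | upper bound | $\Theta(n^{-1+b/(1+a)})$ |
| $a<1$ | weak | $1$ | $\tilde O(n^{2a})$ | $\Theta(1)$ |
| $a=1$ | none | $1$ | $\tilde O(n^{2})$ | $O(\log^3n)$, can be unbounded |
| $a>1$ | none | $1$ | $\tilde O(n^{2a})$ | worst case $\tilde\Theta(n^{a-1})$ |

*Table 1: The variance $V$ under (PE). Theorems 1–3 cover arbitrary spectra.*

### 3.2 Detailed discussion

**A lower bound for every spectrum.**

**Theorem 1.** *Let $n\ge1$ and $\lambda\ge0$. Suppose $x^\top(\Sigma+\kappa)^{-1}x\le\beta N(\kappa)$ almost surely. Then*
$$\mathbb EV\ge\frac{\Upsilon}{(1+\beta)^2}=\frac1{(1+\beta)^2}\,\frac{V_G}{1+V_G}.$$
*Moreover, for $\delta\in(0,1)$, we have $V\ge\delta^2\Upsilon/(8(1+\beta)^2)$ with probability at least $1-\delta-4\beta/N_2(\kappa)$.*

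The hypothesis follows from (UL), and from (GF) with $2\beta$ in place of $\beta$. For invariant kernels the constant is $1/4$, whatever the dimension, bandwidth or smoothness.

> *Q1: Can a kernel be less sensitive to noise than its Gaussian model?*
> **Only by a constant factor, as long as the Gaussian variance is bounded.**

**The dichotomy.**

**Theorem 2.** *For any positive, non-increasing, summable sequence $(\lambda_k)$, the following are equivalent.*

1. *The spectrum is heavy.*
2. *Every (GF) kernel with this spectrum satisfies $\mathbb EV\asymp\Upsilon\asymp V_G$, uniformly over $n\ge1$ and $\lambda\ge0$.*
3. *For every (GF) kernel with this spectrum, the ridgeless variance is bounded in probability.*

*Under (1), the conclusion of (2) also holds for (UL) kernels. Its constants depend only on $a$, $c_0$ and $\beta$.*

*If (1) fails, there is a kernel with exactly this spectrum and with $\frac12\le|z_k|\le\sqrt2$ whose ridgeless variance tends to infinity in probability along a subsequence.*

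**Benign overfitting.** The next result needs no side condition on the spectrum.

**Theorem 3.** *Fix a kernel satisfying (GF) or (UL), a target $\theta^*\in\ell^2$, and $\lambda=0$. Then $\mathcal R\to0$ in probability if and only if*
$$k\lambda_k/T_k\to0 .$$
*This is equivalent to $V_G\to0$. When it holds, $\mathbb EV\asymp V_G$ and $\mathbb E\mathcal B=O(n^{-1/2})$.*

> *Q2: For which spectra is the type of overfitting the same for all generic kernels?*
> **The spectrum always decides whether overfitting is benign. It guarantees bounded variance exactly when it is heavy.**

**Polynomial decay.**

**Theorem 4.** *Assume (PE), and either (GF) or (UL). Under weak ridge, put $\rho=\min\{2,(b-1)/a\}\in(1,2]$.*

*(a) If the ridge is strong or $a<1$, then $V\asymp\min\{1,n^{-1+b/(1+a)}\}$ in expectation and in probability.*

*(b) If the ridge is weak, then $V=O_{\mathbb P}(\log^3n)$ for $a=1$, and*
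$$V=O_{\mathbb P}\big(n^{(a-1)(\rho-1)}\log^{1+a}n\big)\qquad\text{for }a>1.$$

*(c) For every such spectrum with $a>1$ and every $b>1+a$, some (GF) kernel satisfies*
$$\mathbb P\big(V\ge c\,n^{(a-1)(\rho-1)}/\log^{a-1}n\big)\to1 .$$

For example, the Laplace kernel and the ReLU neural tangent kernels on $\mathbb S^d$ have $a=1/d$ [24]. Part (a) therefore applies at every ridge when $d\ge2$ and the density is bounded above and below. The proof uses no further property of these kernels.

> *Q3: When the GEP fails, how large can the variance be?*
> **The worst-case ridgeless exponent is $(a-1)_+$. The bound $n^{2a}$ is never tight.**

## 4 Proof sketch

The bounds of [1, 2] pass through the condition number of a truncated kernel matrix. One pair of nearly coincident inputs can make that number diverge. We instead count the badly conditioned directions and bound the test error that each one carries.

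1. Two deterministic inequalities bound $V$ from below and from above (Appendix B).
2. For the lower bound, we flatten the spectrum above $\kappa$. A monotonicity argument then reduces the problem to two moments of a sample covariance.
3. The expected number of eigenvalues of $K$ below $\varepsilon\tau$ is $O(\varepsilon^{1/a}N_2(\kappa))$ (Lemma C.3).
4. A direction with eigenvalue near $\varepsilon\tau$ contributes about $1/(n\varepsilon)$ to $V$ at most. We prove an averaged form of this, without logarithmic loss, by bounding all Schatten moments of the posterior covariance (Lemma C.2).
5. Summing over dyadic $\varepsilon$ gives $\Upsilon\sum_\varepsilon\varepsilon^{1/a-1}$, which converges exactly when $a<1$ (Appendix D).
6. A kernel on a tree attains steps 3 and 4 simultaneously (Appendix E).

## 5 Related work

1. Sharp variance bounds for independent sub-Gaussian features are due to [3, 4], and [9] proves tempered overfitting in that model. The taxonomy in [5] rests on the Gaussian ansatz.
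2. The works [7, 8] justify the formula $V_G$, and [10] proves upper bounds of Gaussian type. They require concentration or moment conditions beyond (GF).
3. Under (GF), [2] proves the bound $\tilde O(n^{2a})$, as well as benign overfitting for $\lambda_k\asymp k^{-1}\log^{-1-c}k$. It also bounds the smallest eigenvalue of $K$ through the off-diagonal entries. Lemma C.3 is a counting version of that idea.
4. Inconsistency of interpolation is known for Laplace and Sobolev norms [11, 12, 14, 15] and for a class of shift-invariant kernels [13]. Spectral arguments give $\Omega(n^{-\varepsilon})$ under an embedding condition [16]; see also [17]. The universal lower bound of [18] depends on the number of features and vanishes when that number is infinite.
5. The recursion in Lemma C.1 is a discrete form of a learning curve approximation in [19], and its proof resembles the analysis of randomly pivoted Cholesky [20]. Our use of Lieb's theorem [21] follows Tropp [22]. The monotonicity in Lemma B.1 is of the kind known for double bracket flows [23].

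## 6 Conclusion

For generic kernels, the Gaussian model identifies benign overfitting correctly for every spectrum. It gives the order of the variance at all ridges when the spectrum is heavy. For every other spectrum, eigenvalues alone cannot rule out unbounded variance.

**Future potential work.** Our bounds hold up to constants, and a logarithmic gap remains for $a\ge1$. We treat the bias only as far as Theorem 3 requires. The extremal kernels are not translation invariant, and the worst case within that smaller class may be milder.

---

# Appendix

Constants $c,C$ may change from line to line. They depend only on the constants in the assumptions.

## A Assumptions in detail

At an input $\omega$ with feature vector $x$,
$$x^\top(\Sigma+u)^{-1}x=\sup_{f\ne0}\frac{f(\omega)^2}{\|f\|_{L^2}^2+u\|f\|_{\mathcal H}^2},$$
and the mean of this quantity is $N(u)$. If a transitive group preserves the kernel and the input law, the supremum does not depend on $\omega$, so (UL) holds with $\beta=1$. Replacing either norm by an equivalent one changes the supremum, and the eigenvalues, by bounded factors.

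We repeatedly use $g'=N_2$ and
$$g(u)\le\sum_j\min\{\lambda_j,u\}=\min_{k\ge0}(ku+T_k)\le2g(u). \tag{2}$$
The minimum is attained at $k(u)=\#\{j:\lambda_j>u\}$. For $a>0$, put $\vartheta=a/(1+a)$ and consider the condition
$$g(v)\le C_0(v/u)^\vartheta g(u)\qquad\text{for all }0<u\le v. \tag{G$_a$}$$

**Lemma A.1.** *For every $a>0$, (T$_a$) implies (G$_a$).*

*Proof.* Let $l=k(u)$, $s=(v/u)^{1/(1+a)}$ and $k=\lfloor l/s\rfloor$. Then $kv\le s^alu$. Also $(l+1)/(k+1)\le2s$, so $T_k\le(2s)^aT_l/c_0$. Apply (2). ∎

**Lemma A.2.** *(GF) implies $x^\top(\Sigma+u)^{-1}x\le2\beta N(u)$. If (G$_a$) holds, then (GF) implies (UL) with a larger constant, and $V_G\asymp\Upsilon$.*

*Proof.* Let $k=k(u)$. By (GF) and (2),
$$\frac{T_k}{2\beta}\le u\,x^\top(\Sigma+u)^{-1}x\le\beta(ku+T_k)\le2\beta g(u).$$
For $s\in(0,1)$, (G$_a$) and (2) give
$$g(u)\le C_0s^{-\vartheta}(sku+T_k)\le2C_0s^{1-\vartheta}g(u)+C_0s^{-\vartheta}T_k .$$
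Choosing $2C_0s^{1-\vartheta}=\frac12$ yields $T_k\ge cg(u)$, which proves (UL).

Finally, $N(u)-N_2(u)\ge T_k/(4u)\ge cN(u)$. Since $N(\kappa)\le n$, we get $\Upsilon\le1-c$. ∎

**Lemma A.3.** *For $\lambda=0$, the following are equivalent, and they imply (G$_{1/2}$):*

*(a) $k\lambda_k/T_k\to0$;  (b) $N_2(u)/N(u)\to0$ as $u\to0$;  (c) $\Upsilon\to0$.*

*Proof.* Assume (a). Put $k=k(u)$ and $\varepsilon=\sup_{j\ge k}j\lambda_j/T_j$, which tends to $0$ with $u$. Then $ku\le\varepsilon T_k$, and
$$\sum_{j>k}\lambda_j^2\le\int_0^\infty\min\{u,\varepsilon T_k/s\}^2\,ds=2u\varepsilon T_k .$$
Hence $uN_2(u)\le3\varepsilon T_k\le6\varepsilon g(u)$, which gives (b). Conversely, $N_2(\lambda_k)\ge k/4$ and $N(\lambda_k)\le k+T_k/\lambda_k$, so (b) implies (a).

Let $\kappa_n$ solve $N(\kappa_n)=n$. Statement (c) is (b) along $\kappa_n$. For $u\in[\kappa_{n+1},\kappa_n]$ we have $N_2(u)/N(u)\le N_2(\kappa_{n+1})/n$, so the two are equivalent.

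Under (b), $ug'(u)/g(u)\le\frac13$ on some interval $(0,u_0]$. Integrating this, and using $g\le T_0$ beyond $u_0$, gives (G$_{1/2}$). ∎

## B Master inequalities

Both inequalities are deterministic. For the first, put
$$w_i=(\Sigma+\kappa)^{-1/2}x_i,\qquad W=\sum_iw_iw_i^\top,\qquad \gamma'=\gamma/\kappa=n-N(\kappa).$$

**Lemma B.1.** *Let $U=\operatorname{tr}(WL)$ and $D=\operatorname{tr}((W^2+\gamma'W)L)$. Then $U^3\le VD^2$.*

*Proof.* Let $H=\frac12\log(I+\Sigma/\kappa)$, $S_t=e^{tH}We^{tH}$ and $P_t=S_t(S_t+\gamma')^{+}$. Then $S_0=W$ and $S_1=S/\kappa$.

Suppose first that $\gamma'>0$. Differentiating gives $\dot P=(I-P)HP+PH(I-P)$. The diagonal entries $h_i$ of $H$ and $l_i$ of $L$ are nonnegative and similarly ordered. Since $P\succeq P^2$, we have $P_{ii}\ge\sum_jP_{ij}^2$. Therefore
$$\frac d{dt}\operatorname{tr}(P_tL)=2\sum_ih_il_iP_{ii}-2\sum_{i,j}h_il_jP_{ij}^2\ge\sum_{i,j}P_{ij}^2(h_i-h_j)(l_i-l_j)\ge0 .$$
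Thus $\operatorname{tr}(P_0L)\le\operatorname{tr}(P_1L)$. This holds for every positive value of $\gamma'$ with $\kappa$ fixed, so it extends to $\gamma'=0$ by a limit.

Cauchy–Schwarz in an eigenbasis of $W$ gives $U^2\le D\operatorname{tr}(P_0L)$. Next, $P_1=\sum_i\hat\theta(e_i)x_i^\top$ and $\|\Sigma^{-1/2}Lx_i\|^2=w_i^\top Lw_i$. A second application of Cauchy–Schwarz gives
$$\operatorname{tr}(P_1L)=\sum_ix_i^\top L\hat\theta(e_i)\le\sqrt{UV}.$$
Hence $U^2\le D\sqrt{UV}$. ∎

For the second inequality, put $\varepsilon_0=1/(8\beta)$ and
$$V_\tau=\operatorname{tr}\big(\Sigma S(S+\tau)^{-2}\big),\qquad B_m=n\,\Sigma^{1/2}\Big(\sum_{i\le m}x_ix_i^\top+\tau\Big)^{-1}\Sigma^{1/2}.$$
The operators $B_m$ decrease in $m$.

**Lemma B.2.** *There are numbers $\chi_i\in[0,\|B_n\|]$, with $\sum_i\chi_i^p\le\operatorname{tr}B_n^p$ for all $p\ge1$, such that*
$$V\le(1+8\beta)^2V_\tau+\mathbf 1\{\lambda\le\kappa/2\}\,\frac2n\sum_{0<\mu_i\le\varepsilon_0\tau}\frac{\tau}{\mu_i+\gamma}\,\chi_i. \tag{3}$$

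*Proof.* If $\mu_i+\gamma\ge\varepsilon_0\tau$, then $\mu_i+\tau\le(1+8\beta)(\mu_i+\gamma)$. These terms of (1) sum to at most $(1+8\beta)^2V_\tau$. When $\lambda>\kappa/2$, there are no other terms.

Put $\chi_i=n\|v_i\|_\Sigma^2/(\mu_i+\tau)$. Each remaining term is at most $2\tau\chi_i/(n(\mu_i+\gamma))$. The $\chi_i$ are diagonal entries, in an orthonormal system, of $n(S+\tau)^{-1/2}\Sigma(S+\tau)^{-1/2}$. This operator has the same eigenvalues as $B_n$, which gives the bounds on $\chi_i$. ∎

## C Concentration of features

In this section we assume (UL) and (G$_a$), with any $a>0$.

**Lemma C.1.** *For $0\le m\le n$, we have $\mathbb EB_m\preceq C\big(\frac n{m+1}\big)^{1+a}L$.*

*Proof.* Let $R_m=(I+\tau^{-1}\sum_{i\le m}x_ix_i^\top)^{-1}$, so that $B_m=\kappa^{-1}\Sigma^{1/2}R_m\Sigma^{1/2}$. With the convention $g(\infty)=T_0$, define
$$q_0=0,\qquad s_m=\tau+\beta g(\kappa/q_m),\qquad q_{m+1}=q_m+\kappa/s_m,\qquad \Gamma_m=(I+q_m\Sigma/\kappa)^{-1}.$$

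*Step 1: $\mathbb ER_m\preceq\Gamma_m$.* This holds for $m=0$. Write $x=x_{m+1}$. By the Sherman–Morrison formula,
$$\theta^\top R_{m+1}\theta=\min_{t\in\mathbb R}\big\{(\theta-tx)^\top R_m(\theta-tx)+\tau t^2\big\}.$$
Take $t=x^\top\Gamma_m\theta/s_m$. The pair $(t,x)$ is independent of $R_m$, and (UL) gives $\tau+x^\top\Gamma_mx\le s_m$. The induction hypothesis therefore yields
$$\mathbb ER_{m+1}\preceq\Gamma_m-\Gamma_m\Sigma\Gamma_m/s_m\preceq(\Gamma_m^{-1}+\Sigma/s_m)^{-1}=\Gamma_{m+1}.$$

*Step 2: $q_m\ge c(m/n)^{1+a}$ for $1\le m\le n$.* If $\kappa\le T_0$, then
$$T_0/2\le g(T_0)\le C_0(T_0/\kappa)^\vartheta n\kappa .$$
So in all cases $T_0/\kappa\le(2C_0n)^{1+a}$. Hence $q_1=(n+\beta T_0/\kappa)^{-1}\ge cn^{-1-a}$.

Take $c\le1$. Once $q_m\ge1$, there is nothing more to prove. While $q_m<1$, (G$_a$) gives $s_m\le C_1\tau q_m^{-\vartheta}$ with $C_1=1+\beta C_0$. By induction,
$$q_{m+1}\ge q_m+\frac{q_m^\vartheta}{C_1n}\ge\frac{cm^{1+a}+c^\vartheta m^a/C_1}{n^{1+a}}\ge c\Big(\frac{m+1}n\Big)^{1+a},$$
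provided $c^{1-\vartheta}\le(C_1(1+a)2^a)^{-1}$.

For $m\ge1$, the lemma follows from $\kappa^{-1}\Sigma\Gamma_m\preceq L/\min\{1,q_m\}$. For $m=0$, use $B_0=\Sigma/\kappa\preceq(1+T_0/\kappa)L$. ∎

**Lemma C.2.** *For every integer $p\ge2$,*
$$\mathbb E\operatorname{tr}B_n^p\le\mathbb E\operatorname{tr}B_{n-1}^p\le(Cp^{1+a})^pN_2(\kappa).$$
*Moreover, $\mathbb EV_\tau\le C\Upsilon$.*

*Proof.* From the first $n-1$ points, take $p$ disjoint batches of size $m=\lfloor(n-1)/p\rfloor$. Note that $m+1\ge n/p$. The batches define independent copies $B^{(1)},\dots,B^{(p)}$ of $B_m$, each of which dominates $B_{n-1}$.

Compress all operators to the first $d$ coordinates. This preserves the order and gives positive definite matrices. The logarithm is operator monotone and $\operatorname{tr}\exp$ is monotone, so
$$\operatorname{tr}B_{n-1}^p\le\operatorname{tr}\exp\sum_{i=1}^p\log B^{(i)} .$$
Lieb's theorem [21, Theorem 6] states that, for fixed symmetric $H$, the map $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices. Apply Jensen's inequality to one batch at a time, and then Lemma C.1:
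$$\mathbb E\operatorname{tr}B_{n-1}^p\le\operatorname{tr}\big[(\mathbb EB_m)^p\big]\le(Cp^{1+a})^p\operatorname{tr}L^p .$$
Let $d\to\infty$ by monotone convergence, and use $\operatorname{tr}L^p\le N_2(\kappa)$.

For the last claim, let $S_{-i}=S-x_ix_i^\top$. By Sherman–Morrison,
$$V_\tau=\sum_i\|(S+\tau)^{-1}x_i\|_\Sigma^2\le\sum_i\|(S_{-i}+\tau)^{-1}x_i\|_\Sigma^2 .$$
The right side has mean $n^{-1}\mathbb E\operatorname{tr}B_{n-1}^2$. ∎

**Lemma C.3.** *Suppose $\lambda\le\kappa/2$, and let $r(\varepsilon)=\#\{i:\mu_i\le\varepsilon\tau\}$. For $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb E\,r(\varepsilon)\le C\varepsilon^{1/a}N_2(\kappa).$$

*Proof.* Here $g(\kappa)\ge\tau/2$. Choose $u\le v<\kappa$ with $g(u)=2\beta\varepsilon\tau$ and $g(v)=\tau/4$.

We have $K\succeq uX(\Sigma+u)^{-1}X^\top$. By (UL), the diagonal entries of the right side are at least $2\varepsilon\tau$. Let $\Delta$ be its off-diagonal part. By the min–max principle, $\Delta$ has at least $r(\varepsilon)$ eigenvalues that are at most $-\varepsilon\tau$. Independence of the samples gives
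$$\mathbb E\|\Delta\|_F^2=n(n-1)u^2N_2(u)\le n^2ug(u).$$
Hence
$$\mathbb E\,r(\varepsilon)\le\frac{\mathbb E\|\Delta\|_F^2}{(\varepsilon\tau)^2}\le\frac{2\beta n^2u}{\varepsilon\tau}. \tag{4}$$

It remains to bound $u$. By (G$_a$), $u\le(8\beta C_0\varepsilon)^{1+1/a}v$. Since $s\mapsto s^2N_2(s)$ is increasing,
$$\frac\tau4\le g(\kappa)-g(v)=\int_v^\kappa N_2(s)\,ds\le\frac{\kappa^2N_2(\kappa)}v .$$
Thus $v\le4\tau N_2(\kappa)/n^2$. Substitute both bounds into (4). ∎

## D Upper bounds

**Proposition D.1.** *Under (UL) and (G$_a$) with $a<1$, we have $\mathbb EV\le C\Upsilon$ for all $n\ge1$ and $\lambda\ge0$.*

*Proof.* Lemma C.2 bounds the first term of (3), so we may assume $\lambda\le\kappa/2$. Fix an integer $p>1/(1-a)$. Its conjugate exponent satisfies $p'<1/a$. By Lemma C.3,
$$\mathbb E\sum_{0<\mu_i\le\varepsilon_0\tau}(\tau/\mu_i)^{p'}\le\sum_{j\ge0}(2^{j+1}/\varepsilon_0)^{p'}\,\mathbb E\,r(2^{-j}\varepsilon_0)\le CN_2(\kappa).$$
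By Lemma C.2, $\mathbb E\sum_i\chi_i^p\le CN_2(\kappa)$. Hölder's inequality now bounds the mean of the second term of (3) by $CN_2(\kappa)/n$. ∎

Theorem 1, which the next proofs use, is proved independently in Appendix E.1.

**Proof of Theorem 2, (1)⇒(2)⇒(3).** Lemmas A.1 and A.2 give (G$_a$), (UL) and $V_G\asymp\Upsilon$. Proposition D.1 and Theorem 1 then give (2). Statement (3) follows from (2) by Markov's inequality, since $\Upsilon<1$. ∎

**Proof of Theorem 3.** As $n\to\infty$, we have $\kappa\to0$ and $N_2(\kappa)\to\infty$. If $\mathcal R\to0$ in probability, Theorem 1 with $\delta=\frac12$ forces $\Upsilon\to0$. Lemma A.3 then gives $k\lambda_k/T_k\to0$.

Conversely, assume this condition. Lemmas A.2 and A.3, Proposition D.1 and Theorem 1 give $\mathbb EV\asymp V_G\to0$.

For the bias, let $P$ be the projection onto the span of the sample. Since $I-P\preceq\tau(S+\tau)^{-1}$,
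$$\mathcal B=\|(I-P)\theta^*\|_\Sigma^2\le\kappa\|B_n\|\,\|\theta^*\|^2 .$$
Here $\kappa\le T_0/n$, and Lemma C.2 with $p=2$ gives $\mathbb E\|B_n\|\le C\sqrt n$. ∎

**Proof of Theorem 4(a) and (b).** (PE) gives (T$_a$), and hence (G$_a$) and (UL). For bounded $u$, it also gives $N(u)\asymp N_2(u)\asymp u^{-1/(1+a)}$. Therefore
$$\kappa\asymp\lambda+n^{-1-a},\qquad\Upsilon\asymp\min\{1,n^{-1+b/(1+a)}\}.$$
Theorem 1 gives the lower bound in (a), and Proposition D.1 gives the upper bound for $a<1$. Under strong ridge, $V\le(\kappa/\lambda)^2V_\tau\le CV_\tau$, and Lemma C.2 applies.

For (b), we have $\lambda\le\kappa/2$ for large $n$. Lemma C.2 with $p=\lceil2\log n\rceil$ gives $\|B_n\|=O_{\mathbb P}(\log^{1+a}n)$.

Fix $\delta\in(0,1)$ and put $\varepsilon_*=c(\delta/n)^a$, with $c$ small. By Lemma C.3, $r(\varepsilon_*)=0$ with probability at least $1-\delta$. On that event,
$$\frac\tau{\mu_i+\gamma}\le\min\Big\{\frac\tau{\mu_i},Y\Big\},\qquad\text{where}\quad Y=\min\Big\{\frac1{\varepsilon_*},\frac\kappa\lambda\Big\}\asymp_\delta n^{a(\rho-1)} .$$
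Lemma C.3 also gives
$$\frac1n\,\mathbb E\sum_{0<\mu_i\le\varepsilon_0\tau}\min\{\tau/\mu_i,Y\}\le C\int_0^Y\min\{1,s^{-1/a}\}\,ds .$$
The integral is $O(Y^{1-1/a})$ for $a>1$ and $O(\log n)$ for $a=1$. Insert these bounds into (3). ∎

## E Matching lower bounds

### E.1 Proof of Theorem 1

Write $N=N(\kappa)\le n$ and $N_2=N_2(\kappa)$. We have $\mathbb E[w_iw_i^\top]=L\preceq I$ and $\|w_i\|^2\le\beta N$. Hence $\mathbb EU=nN_2$ and $\mathbb EW^2\preceq(n\beta N+n^2)L$. Since $\gamma'=n-N$,
$$\mathbb ED\le nN_2(\beta N+2n-N)\le(1+\beta)n^2N_2 .$$
Lemma B.1 and Hölder's inequality give $(\mathbb EU)^3\le\mathbb EV\,(\mathbb ED)^2$. This is the first claim.

Since $0\le w_i^\top Lw_i\le\beta n$, we have $\operatorname{Var}U\le\beta n^2N_2$. So $U\ge nN_2/2$ except with probability $4\beta/N_2$. Also $D\le\mathbb ED/\delta$ except with probability $\delta$. Lemma B.1 gives the second claim. ∎

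### E.2 A kernel with a prescribed spectrum

Split the indices into consecutive blocks $I_0,I_1,\dots$ with $|I_j|=2\cdot4^j$. Put
$$m_j=\min_{k\in I_j}\lambda_k,\qquad t_l=\sum_{j\ge l}\sum_{k\in I_j}\lambda_k .$$

Choose finite, possibly empty, sets $A_j\subset\{j+1,j+2,\dots\}$ such that every element of $A_j$ is smaller than every element of $A_{j'}$ when $j<j'$. For $l\in A_j$, define
$$\delta_l=\Big(\frac{32\,t_l}{4^jm_j}\Big)^{1/2}. \tag{5}$$
We require that $\delta_l\le\frac14$, and that successive values of $\delta_l$ within each $A_j$ decrease by a factor of at least 4.

The input is a sequence $\omega=((\xi_j,\eta_j))_{j\ge0}$ of independent uniform signs. Its first $j$ pairs determine one of $4^j$ *cells of level $j$*. Index the rows of a Hadamard matrix of order $4^j$ by these cells, and let $h_j(\omega)$ be the row of the cell containing $\omega$. Define the eigenfunctions in block $I_j$ by
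$$z^{(j)}(\omega)=\sqrt2\,\xi_j\,h_j(\omega)\otimes(\cos\phi_j,\sin\phi_j),\qquad\phi_j=\frac\pi4\eta_j+\sum_{l\in A_j}\delta_l\eta_l .$$

These functions are orthonormal, for two reasons.

- For $j<j'$, the vector $z^{(j')}$ is odd in $\xi_{j'}$, while $z^{(j)}$ does not depend on $\xi_{j'}$.
- Within a block, $h_j$ is isotropic and independent of $\phi_j$, and flipping $\eta_j$ rotates $\phi_j$ by $\pi/2$.

Since $\sum_{l\in A_j}\delta_l\le\frac13$, we have $\frac12\le|z_k|\le\sqrt2$. Thus $x=\Sigma^{1/2}z$ has the prescribed spectrum and satisfies (GF) with $\beta=4$.

For $l\in A_j$, call two sample points an *$l$-pair* if they share a cell of level $l$, differ in $\eta_l$, and are the only sample points in their cell of level $j$.

**Lemma E.1.** *Let $2\le n\le4^j$. Suppose that for each $l\in A_j$:*

- *$\gamma\le t_l/2$;*
- *for every $l$-pair $x,x'$, the blocks $I_i$ with $j<i<l$ contribute at most $t_l$ to $\|x-x'\|^2$.*

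*Then, with probability at least $1-Cn^{-2}\sum_{l\in A_j}4^l$,*
$$V\ge c\,n^2m_j\sum_{l\in A_j}\frac1{4^lt_l}.$$

*Proof.* *Step 1: one pair.* Let $x_i,x_{i'}$ be an $l$-pair. Put $y=e_i-e_{i'}$ and $\zeta=z_i^{(j)}-z_{i'}^{(j)}$. The two angles $\phi_j$ differ by an amount between $\frac43\delta_l$ and $\frac83\delta_l$. The corresponding chord of the unit circle has length in $[\delta_l,3\delta_l]$. By (5),
$$64\,t_l/m_j\le\|\zeta\|^2\le576\,t_l/m_j .$$

The vector $\zeta$ is orthogonal to $z^{(j)}$ at all other sample points, because they use different Hadamard rows. It is also orthogonal to $z_i^{(j)}+z_{i'}^{(j)}$. So the vector $\theta_0=2\Sigma^{-1/2}\zeta/\|\zeta\|^2$, supported on $I_j$, satisfies
$$X\theta_0=y,\qquad\|\theta_0\|^2\le\frac1{16t_l}.$$
Optimality of $\hat\theta=\hat\theta(y)$ gives $\|\hat\theta\|\le\|\theta_0\|$ and $\|X\hat\theta-y\|^2\le\gamma\|\theta_0\|^2$. Hence
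$$\langle x_i-x_{i'},\hat\theta\rangle=y^\top X\hat\theta\ge2-\sqrt{2\gamma}\,\|\theta_0\|\ge\tfrac74 .$$

The two feature vectors agree on all blocks before $I_j$, by the ordering of the sets $A_j$. On the blocks after $I_j$, their squared distance is at most $t_l+8t_l$. Those blocks therefore contribute at most $\frac34$ to the inner product. It follows that $\langle\zeta,\Sigma^{1/2}\hat\theta\rangle\ge1$, and so
$$\|\hat\theta(y)\|_\Sigma^2\ge\|\zeta\|^{-2}\ge\frac{m_j}{576\,t_l}.$$

Distinct pairs are disjoint, so their vectors $y/\sqrt2$ are orthonormal. If $Y_l$ is the number of $l$-pairs, then $V\ge\sum_{l\in A_j}Y_lm_j/(1152\,t_l)$.

*Step 2: counting pairs.* We have
$$\mathbb EY_l=\binom n2\frac{4^{-l}}2(1-4^{-j})^{n-2}\ge cn^24^{-l}.$$
Resampling one point lowers $Y_l$ by at most 2. It can do so only if the old point belongs to an $l$-pair, or the new point lands in the level-$j$ cell of one. The Efron–Stein inequality gives
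$$\operatorname{Var}Y_l\le4(2+n4^{-j})\mathbb EY_l\le12\,\mathbb EY_l .$$
Thus $\mathbb P(Y_l<\mathbb EY_l/2)\le48/\mathbb EY_l$. A union bound over $l$ completes the proof. ∎

### E.3 Proof of Theorem 2, (3)⇒(1)

Put $F_l=4^lt_l$ and
$$Q_j=16^jm_j\sum_{j<l\le3j/2}F_l^{-1}.$$

*Case 1: $Q_j\le Q$ for all $j$, with $Q\ge1$.* We show that the spectrum is heavy. Let $M=\lceil128Q\rceil$. We claim that for every large $i$, some $l\in(i,i+M]$ has $F_l\ge2F_i$.

If $l=i+1$ does not work, then
$$t_i/2<t_i-t_{i+1}\le2\cdot4^im_{i-1},$$
so $16^{i-1}m_{i-1}>F_i/64$. The bound on $Q_{i-1}$ then gives $\sum_{i<l\le i+M}F_i/F_l\le64Q$. One of these $M$ terms is at most $\frac12$, which proves the claim.

Iterating the claim, and using $F_{l+1}\le4F_l$, we get $F_l\ge4^{-M}2^{(l-i)/M}F_i$ for all large $i$ and all $l\ge i$. That is,
$$t_l\ge c\,4^{-a(l-i)}t_i,\qquad a=1-\frac1{2M}.$$
Reducing $c$ covers the finitely many remaining $i$. Finally, $t_l=T_{k_l}$ with $k_l+1\asymp4^l$, so monotonicity of $T_k$ gives (T$_a$).

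*Case 2: $(Q_j)$ is unbounded.* We construct a kernel that violates (3). Choose $j_1,j_2,\dots$ with $j_{s+1}>2j_s$ and $Q_{j_s}\to\infty$. Put $A_j=\emptyset$ for all other $j$. For $j=j_s$, select $A_j\subset(j,3j/2]$ in three steps.

1. Discard the levels for which (5) exceeds $\frac14$. They contribute at most $512\sum_{l>j}4^{j-l}<171$ to $Q_j$.
2. Group the remaining levels by $\lfloor\log_{16}t_l\rfloor$, and keep the smallest level in each group. This reduces the sum by a factor of at most $64/3$.
3. Keep the groups of even index or those of odd index, whichever have the larger sum.

Successive values of $t_l$ in $A_j$ now differ by a factor of at least 16, so the requirements of E.2 hold. For $j<i<l$, the set $A_i$ is empty, so an $l$-pair agrees on $I_i$. Lemma E.1 with $n=4^j$ and $\gamma=0$ gives $V\ge c(Q_j-171)$ with probability $1-O(2^{-j})$. Thus $V\to\infty$ in probability along $n=4^{j_s}$.

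If (1) fails, Case 1 is impossible. This proves (3)⇒(1) and the last assertion of the theorem. ∎

### E.4 Proof of Theorem 4(c)

Under (PE), $t_l\asymp4^{-al}$, and $\lambda_k\asymp m_j\asymp4^{-(1+a)j}$ for $k\in I_j$. Put $l(j)=\lfloor\rho j-\log_4j\rfloor$. For large $j$, the difference $l(j)-j$ is positive, non-decreasing and unbounded.

Fix an integer $M$. Let $A_j=\{l(j)\}$ for all sufficiently large multiples $j$ of $M$, and let $A_j=\emptyset$ otherwise. Since $\delta_{l(j)}^2\asymp4^{-a(l(j)-j)}\to0$, the requirements of E.2 hold.

Consider an $l(j)$-pair and a block $I_i$ with $j<i<l(j)$. If $A_i$ is empty, this block contributes nothing to the squared distance. Otherwise it contributes at most
$$Cm_i4^i\delta_{l(i)}^2\le Ct_{l(i)}\le C4^{-a(i-j)}t_{l(j)} .$$
For $M$ large, these contributions sum to at most $t_{l(j)}$.

Given $n$, let $j$ be the least multiple of $M$ with $4^j\ge n$, and let $l=l(j)$. Then $4^j\asymp n$ and $4^l\asymp n^\rho/\log n$. Since $a\rho\le b-1$, we have $\gamma=o(t_l)$. By Lemma E.1, with probability $1-O(1/\log n)$,
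$$V\ge c\,n^{1-a}4^{(a-1)l}\asymp\frac{n^{(a-1)(\rho-1)}}{\log^{a-1}n}.\qquad∎$$
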